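# THE COST OF FREEZING BINDING VARIABLES IN STRONGLY CONVEX BOX CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set algorithm ASTRAL freezes the binding variables and minimizes a quadratic model over the others. The worst-case cost of this device is determined for strongly convex problems when the trust region is inactive and no re-starts occur. Let the condition number be $\kappa\ge17$. Let the model Hessians have relative error $\eta\le1-1/\kappa$ and underestimate curvature by at most the factor $3/2$. Suppose that a variable is frozen only after it has been binding at $q$ consecutive iterates. Then reducing the optimality gap by the factor $\epsilon\le1/16$ takes $\Theta((\sqrt\kappa+\kappa/q+\eta^2\kappa)\ln(1/\epsilon))$ iterations in the worst case over all dimensions. If a variable must also be binding for the gradient *predicted* by the previous model, the term $\eta^2\kappa$ is replaced by $1/(1-\eta)$, and this bound is again sharp. The lower bounds hold for quadratic objectives.

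## 1. Introduction

In [14], Xu and Burke proposed ASTRAL, an $\ell_\infty$ trust-region algorithm for minimizing a smooth function over a box. Unlike L-BFGS-B [1], it computes no Cauchy point. It freezes the variables that the current gradient presses against a bound, and solves a bound constrained quadratic program in the remaining ones. The expense of this subproblem is meant to be repaid in function and gradient evaluations. In this paper we ask how many evaluations are lost by freezing, and how the loss can be avoided.

Two parameters describe the problem and its models. The first is the condition number $\kappa$. The second is the relative error $\eta$ of the model Hessians, and we write $\chi=1/(1-\eta)$. Without freezing, $O(\chi\ln(1/\epsilon))$ iterations reduce the optimality gap by the factor $\epsilon$, whatever the value of $\kappa$ (see [8] for results of this type).

We study two changes to the freezing rule, neither of which requires an extra evaluation. The first is to wait until a variable has been binding at $q$ consecutive iterates. The second is to consult the gradient predicted by the previous model as well as the true gradient. Under assumptions A1 and A2 of Section 3, and in the parameter range given in the abstract, the worst-case number of iterations is $\ln(1/\epsilon)$ times the following quantity, up to absolute constants.

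| Freezing rule | Order |
|---|---|
| true gradient, $q=1$ (ASTRAL) | $\kappa$ |
| true gradient, general $q$ | $\sqrt\kappa+\kappa/q+\eta^2\kappa$ |
| true and predicted gradients, general $q$ | $\sqrt\kappa+\kappa/q+\chi$ |

These bounds have three consequences.

(a) ASTRAL can be as slow as gradient projection on a quadratic whose Hessian it knows exactly.

(b) Waiting produces the accelerated rate $\sqrt\kappa$ without momentum, but only if $q\gtrsim\sqrt\kappa$ and $\eta\lesssim\kappa^{-1/4}$. The restriction on $\eta$ persists for models that satisfy every past secant equation and predict every decrease in the objective exactly.

(c) The predicted gradient removes this restriction on $\eta$. With $q\ge\sqrt\kappa$, freezing then adds only $\sqrt\kappa$ to the order $\chi$ of the unfrozen method.

The usual analysis of an active set method compares its step with a gradient projection step [14, Lemma 1]. This gives bounds of order $\kappa$, such as that of Dostál and Schöberl [4]. Johnson and Guestrin [7] obtain linear convergence by selecting working sets through a geometric test. Topkis [13] gives an arithmetic rate for cutting plane methods that discard inactive constraints. Disser and Mosis [3] prove an exponential lower bound, in terms of the dimension, for the Lawson–Hanson method, which releases one variable at a time. We know of no earlier bounds that determine the dependence on $q$ or $\eta$.

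Several ingredients come from elsewhere. Delayed removal of constraints is a familiar heuristic in cutting plane codes. On the frozen variables, the predicted gradient is the classical second-order multiplier estimate [6]. Our upper bound adapts the orthogonality argument of Nemirovski and Yudin [10] for conjugate gradient methods, with disjoint sets of released variables in place of orthogonal gradients. It also quantifies Clarkson's observation [2] that the violated constraints always include one that matters at the solution. The example for $\sqrt\kappa$ is a variant of Nesterov's tridiagonal function [11]. Hiding a large improvement behind a stream of small ones, as we do for $\kappa/q$, is an idea used by Friedmann [5] for parity games.

We count evaluations and subproblems, not arithmetic operations. Limited memory BFGS matrices need not satisfy A2, and iterations with an active trust-region constraint are not analyzed.

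Section 2 states the algorithm. The upper bounds are proved in Section 3, identification and finite termination are treated in Section 4, and the matching examples are constructed in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|s\|_B^2=s^TBs$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. The Algorithm

The problem is

$$\mathcal P\qquad \text{minimize } f(x)\quad\text{over}\quad\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},$$

where $f$ is twice continuously differentiable and the bounds may be infinite. For $x\in\Omega$ and $g\in\mathbb R^n$, let

$$\mathcal B(x,g)=\{i\mid x_i=l_i\text{ and }g_i>0,\ \text{ or }\ x_i=u_i\text{ and }g_i<0,\ \text{ or }\ l_i=u_i\}.$$

The binding set of [14] is $\mathcal B(x,\nabla f(x))$. Note that

$$g_i(x_i-y_i)\le0\qquad\text{for all } i\in\mathcal B(x,g),\ y\in\Omega. \tag{1}$$

At iteration $k$ we have the gradient $g^k=\nabla f(x^k)$ and a predicted gradient $\hat g^k$. An index *passes Test G* at iteration $k$ if it lies in $\mathcal B(x^k,g^k)$. It *passes Test P* if it lies in $\mathcal B(x^k,g^k)\cap\mathcal B(x^k,\hat g^k)$.

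**The Freezing Algorithm**

**Step 0:** (Initialization) Choose $x^0\in\Omega$, a waiting time $q\in\{1,2,\dots,\infty\}$, and one of the two tests. Set $\hat g^0=g^0$ and $k=0$.

**Step 1:** (Freeze) Call $i$ *frozen* if, for every $j$ with $\max\{0,k-q+1\}\le j\le k$, it passes the test at iteration $j$ and $x^j_i=x^k_i$. Let $W_k$ be the set of indices that are not frozen.

**Step 2:** (Solve the subproblem) Choose a symmetric positive definite matrix $B_k$, and let $x^{k+1}$ minimize

$$\phi_k(x)=f(x^k)+\langle g^k,x-x^k\rangle+\tfrac12\|x-x^k\|_{B_k}^2$$

over $\{x\in\Omega\mid x_i=x_i^k\text{ for } i\notin W_k\}$.

**Step 3:** (Update) Set $s^k=x^{k+1}-x^k$ and $\hat g^{k+1}=g^k+B_ks^k$. Increase $k$ by one and go to Step 1.

The choice of Test G with $q=1$ gives the rule of ASTRAL. Test P costs one product with $B_k$ per iteration. If $f$ is quadratic and $B_k=\nabla^2f$, then $\hat g^k=g^k$ and the two tests coincide.

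Since $\hat g^{k+1}=\nabla\phi_k(x^{k+1})$, optimality in Step 2 gives

$$\hat g^{k+1}_i(x_i^{k+1}-y_i)\le0\qquad\text{for all } i\in W_k,\ y\in\Omega. \tag{2}$$

## 3. Global Convergence

We assume that there are constants $0<\mu\le M$ and $0\le\eta<1$ such that the following hold for all $k$ and all $x\in\Omega$.

**A1.** $\mu I\preceq\nabla^2f(x)$ and $B_k\preceq MI$.

**A2.** $(1-\eta)B_k\preceq\nabla^2f(x)\preceq\min\{1+\eta,\ 3/2\}\,B_k$.

Set $\kappa=M/\mu$ and $\chi=1/(1-\eta)$. The algorithm and A2 are invariant under positive diagonal scalings of the variables, so $\kappa$ may be measured in the most favorable such scaling.

Let $\bar x$ be the solution of $\mathcal P$, and write

$$\Delta_k=f(x^k)-f(\bar x),\qquad D_k=\Delta_k-\Delta_{k+1},\qquad Q_k=\phi_k(x^k)-\phi_k(x^{k+1}),\qquad e^k=g^k-\hat g^k .$$

Taylor expansion at $\bar x$, where $\langle\nabla f(\bar x),x^k-\bar x\rangle\ge0$, gives

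$$\|x^k-\bar x\|^2\le2\Delta_k/\mu\qquad\text{and}\qquad\|x^k-\bar x\|_{B_j}^2\le2\chi\Delta_k\quad\text{for all } j,k. \tag{3}$$

**Lemma 1.** *For all $k\ge0$,*

$$D_k\ge\tfrac12Q_k\ge\tfrac14\|s^k\|_{B_k}^2,\qquad \|e^{k+1}\|_{B_k^{-1}}\le2\eta\sqrt{D_k},\qquad\|e^{k+1}\|\le2\eta\sqrt{MD_k}.$$

*Proof.* The step $s^k$ is supported on $W_k$, so (2) gives $\langle\hat g^{k+1},s^k\rangle\le0$. Hence

$$Q_k=-\langle\hat g^{k+1},s^k\rangle+\tfrac12\|s^k\|_{B_k}^2\ge\tfrac12\|s^k\|_{B_k}^2 .$$

By A2, $f(x^{k+1})\le\phi_k(x^{k+1})+\frac14\|s^k\|_{B_k}^2$, and so $D_k\ge Q_k/2$.

Next, $e^{k+1}=(\bar H-B_k)s^k$, where $\bar H$ is the average of $\nabla^2f$ over the segment from $x^k$ to $x^{k+1}$. By A2, $\|B_k^{-1/2}(\bar H-B_k)B_k^{-1/2}\|\le\eta$. This proves the second assertion, and the third follows from $B_k\preceq MI$. □

For $k\ge1$, let $V_k=W_k\setminus W_{k-1}$ be the set of newly released indices. Let $v^k$ agree with $\bar x-x^k$ on $V_k$ and vanish elsewhere. Finally, set

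$$\gamma=\eta^2\kappa\quad\text{for Test G},\qquad\qquad\gamma=\eta^2\chi\quad\text{for Test P}.$$

The next lemma is the only place where the tests are treated differently.

**Lemma 2.** *For all $k\ge1$,*

$$\Delta_k\le-\langle g^k,v^k\rangle+\|e^k\|\,\|v^k\|+\sqrt{8\gamma D_{k-1}\Delta_k}. \tag{4}$$

*Consequently, for every $\alpha\in[0,1]$,*

$$\tfrac12\alpha\Delta_k\le2D_k+(2+4\alpha\gamma)D_{k-1}+\alpha^2M\|v^k\|^2. \tag{5}$$

*Proof.* By convexity, $\Delta_k\le\langle g^k,x^k-\bar x\rangle$. Partition the indices into $W_{k-1}$, $V_k$, and the rest. The indices in the last class are frozen at iteration $k$, and so pass the test there.

For Test G, apply (1) to $g^k$ on the last class, and apply (2) to $\hat g^k=g^k-e^k$ on $W_{k-1}$. This gives

$$\Delta_k\le-\langle g^k,v^k\rangle+\|e^k\|\,\|x^k-\bar x\| .$$

By Lemma 1 and (3), the final term is at most $\sqrt{8\eta^2\kappa D_{k-1}\Delta_k}$.

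For Test P, both (1) and (2) apply to $\hat g^k$. Thus $\langle\hat g^k,x^k-\bar x\rangle\le-\langle\hat g^k,v^k\rangle$, and

$$\Delta_k\le-\langle g^k,v^k\rangle+\langle e^k,v^k\rangle+\langle e^k,x^k-\bar x\rangle .$$

The final term is now a full inner product, which can be estimated in the metric of the model. It is at most

$$\|e^k\|_{B_{k-1}^{-1}}\|x^k-\bar x\|_{B_{k-1}}\le\sqrt{8\eta^2\chi D_{k-1}\Delta_k}.$$

This proves (4) in both cases.

Since $\Omega$ is a box and $V_k\subset W_k$, the point $x^k+\alpha v^k$ is feasible in Step 2. Therefore

$$-\alpha\langle g^k,v^k\rangle\le Q_k+\tfrac12\alpha^2M\|v^k\|^2\le2D_k+\tfrac12\alpha^2M\|v^k\|^2 .$$

Also,

$$\alpha\|e^k\|\,\|v^k\|\le2D_{k-1}+\tfrac12\alpha^2M\|v^k\|^2\qquad\text{and}\qquad\sqrt{8\gamma D_{k-1}\Delta_k}\le\tfrac12\Delta_k+4\gamma D_{k-1}.$$

Multiplying (4) by $\alpha$ and inserting these three estimates gives (5). □

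The effect of waiting is that the vectors $v^k$ cannot all be large.

**Lemma 3.** *If $j\ge0$ and $1\le m\le q$, then $\sum_{k=j+1}^{j+m}\|v^k\|^2\le2\Delta_j/\mu$.*

*Proof.* Let $j<k\le j+m$ and $i\in V_k$. Then $i$ is frozen at iteration $k-1$. Since $j\ge k-q$, it passes the test at iterations $j,\dots,k-1$, and $x_i^j=\dots=x_i^k$. It fails the test at iteration $k$, for otherwise it would still be frozen.

Thus $k$ is the first iteration after $j$ at which $i$ fails, and so the sets $V_{j+1},\dots,V_{j+m}$ are disjoint. Moreover, $v^k$ agrees with $\bar x-x^j$ on $V_k$. The sum is therefore at most $\|\bar x-x^j\|^2$, and (3) applies. □

**Theorem 4.** *Assume A1 and A2, and let $0<\epsilon\le1/2$. Then $\Delta_{j+k}\le\epsilon\Delta_j$ for all $j\ge0$ and all*

$$k\ge523\left(\sqrt\kappa+\frac\kappa q+\gamma\right)\ln\frac1\epsilon ,$$

*where $\gamma=\eta^2\kappa$ for Test G and $\gamma=\eta^2\chi\le\chi$ for Test P.*

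*Proof.* Let $m=\min\{q,\lfloor\sqrt\kappa\rfloor\}$ and $\alpha=m/(8\kappa)\le1$. Write $\Delta=\Delta_j$ and $\Delta'=\Delta_{j+m+1}$. Sum (5) over the $m$ iterations following $j$. Since the gaps are nonincreasing, Lemma 3 gives

$$\tfrac12\alpha m\Delta'\le(4+4\alpha\gamma)(\Delta-\Delta')+2\alpha^2\kappa\Delta .$$

Add $\frac12\alpha m(\Delta-\Delta')$ to both sides, substitute for $\alpha$, and multiply by $32\kappa$. The result is

$$m^2\Delta\le(128\kappa+16m\gamma+2m^2)(\Delta-\Delta').$$

Hence any $m+1\le2m$ consecutive iterations reduce the gap by the factor $1-m^2/(130\kappa+16m\gamma)$. A reduction by the factor $\epsilon$ therefore takes at most

$$(260\kappa/m+32\gamma)\ln(1/\epsilon)+2m$$

iterations. To finish, use $\kappa/m\le\kappa/q+2\sqrt\kappa$ and $2m\le3\sqrt\kappa\ln(1/\epsilon)$. □

The next corollary uses the parameters of [14]. There $\tau_0$ is the re-start threshold, $\hat\delta_0$ is the initial radius, and $\beta_1$ is the value of the reduction ratio below which the radius is decreased.

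**Corollary 5.** *Assume A1 and A2. Suppose that $\tau_0=0$, that $\beta_1\le1/2$, and that $\hat\delta_0$ is at least the $\ell_\infty$ diameter of $\{x\in\Omega\mid f(x)\le f(x^0)\}$. Then, until it stops at $\bar x$, ASTRAL generates the iterates of the freezing algorithm with Test G and $q=1$. It reaches $\Delta_k\le\epsilon\Delta_0$, for $\epsilon\le1/2$, within $O(\kappa\ln(1/\epsilon))$ iterations.*

*Proof.* No re-start occurs when $\tau_0=0$. By Lemma 1, the point $x^{k+1}$ of Step 2 lies in the level set, hence in a trust region of the initial radius, and $D_k/Q_k\ge1/2$. So the step is accepted and the radius is unchanged. The claim follows by induction and Theorem 4. □

## 4. Identification and Finite Termination

The purpose of freezing is to make the subproblems small. A finite waiting time does not interfere with this in the limit.

**Proposition 6.** *Assume A1 and A2, and let $q<\infty$. Suppose that $(\nabla f(\bar x))_i\ne0$ whenever $l_i<u_i$ and $\bar x_i\in\{l_i,u_i\}$. Then, with either test, $W_k=\{i\mid l_i<\bar x_i<u_i\}$ for all large $k$.*

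*Proof.* By Theorem 4, (3) and Lemma 1, we have $x^k\to\bar x$, and both $g^k$ and $\hat g^k$ tend to $\nabla f(\bar x)$. An index with $l_i<\bar x_i<u_i$ therefore eventually fails every test. An index with $l_i=u_i$ is always frozen.

Suppose $\bar x_i=l_i<u_i$, so that $g_i^k>0$ and $\hat g_i^k>0$ for large $k$. If $i\in W_{k-1}$, then (2) forces $x_i^k=l_i$. Otherwise $x_i^k$ is at a bound, and for large $k$ this bound must be $l_i$. Hence $i$ passes the test at its lower bound at all large $k$, and is eventually frozen. Upper bounds are handled in the same way. □

It is not necessary to know $\kappa$ in order to choose the waiting time. Suppose that the range of $j$ in Step 1 is replaced by $k/2\le j\le k$. The proof of Lemma 3 then applies whenever $j\ge m$. So Theorem 4 holds without the term $\kappa/q$ for all $j\ge\sqrt\kappa$, and the proof of Proposition 6 is unchanged.

For quadratics, the rate yields a termination bound that does not involve the linear term or the box. The proof is a proximity argument in the style of Tardos [12].

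**Theorem 7.** *Let $f$ be quadratic, let $B_k=\nabla^2f$ for all $k$, and assume A1. Then $x^k=\bar x$ after $O\big(n(\sqrt\kappa+\kappa/q)\ln(2\kappa)\big)$ iterations.*

*Proof.* Here $\eta=0$ and $e^k=0$. For $k\ge1$, the point $x^k+v^k$ is feasible in Step 2, so (4) gives

$$\Delta_{k+1}\le\Delta_k+\langle g^k,v^k\rangle+\tfrac12M\|v^k\|^2\le\tfrac12M\|v^k\|^2 .$$

Let $C$ be the list of the nonzero numbers $\frac\mu2(\bar x_i-b)^2$, where $b$ is a finite bound of the variable $i$. It has at most $2n$ entries. Every variable in $V_k$ is at a bound, and so (3) implies

$$\Delta_{k+1}\le\kappa\sum_{c\in C,\ c\le\Delta_k}c .$$

Let $\tau=\lceil523(\sqrt\kappa+\kappa/q)\rceil$ and $E_j=\Delta_{1+j\tau}$. By Theorem 4, $E_{j+1}\le E_j/2$. Whenever $E_{j+1}>0$, the last display gives

$$1\le\sum_{c\in C,\ c\le E_j}\min\{1,\ \kappa c/E_{j+1}\}.$$

Fix $c$ and add its contributions over $j$. At most one $j$ has $E_{j+1}<c\le E_j$. At most $\log_2\kappa+1$ values of $j$ have $c\le E_{j+1}\le\kappa c$. Those with $E_{j+1}>\kappa c$ contribute at most $2$ in total. Hence $E_{j+1}>0$ for at most $2n(\log_2\kappa+4)$ values of $j$. □

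## 5. Worst-Case Examples

We now show that each term in Theorem 4 is necessary. Fix $\epsilon\le1/16$. Each example has a parameter $\theta\in[1/2,1)$ and a length $T$. With $S_k=\sum_{j=k+1}^T\theta^{2j}$, it satisfies

$$\Delta_k\ge cS_k\quad(0\le k\le T)\qquad\text{and}\qquad\Delta_0\le3cS_0 \tag{6}$$

for some $c>0$.

If $T$ is large enough, then $S_k\ge\frac34\theta^{2k}S_0$ over any prescribed range of $k$. In that range $\Delta_k\ge\frac14\theta^{2k}\Delta_0$. Since $4\epsilon\le\sqrt\epsilon$ and $\ln\theta^{-2}\le4(1-\theta^2)$, reaching $\Delta_k\le\epsilon\Delta_0$ requires

$$k\ge\frac{\ln(1/\epsilon)}{8(1-\theta^2)}. \tag{7}$$

The first example supplies the term $\sqrt\kappa$.

**Proposition 8.** *Let $\kappa\ge17$. For all large $T$ there is a quadratic on the nonnegative orthant, satisfying A1 with $B_k=\nabla^2f$ and $M/\mu=\kappa$, for which (6) holds with $1-\theta^2\le5/\sqrt\kappa$ and every $q$.*

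*Proof.* Set $\mu=4/(\kappa-1)$, $\theta=1-\sqrt\mu$, and $\bar x_j=\theta^j$ for $1\le j\le T$. Let $x^0=0$ and $f(x)=\frac12\|x-\bar x\|_H^2$, where

$$\|y\|_H^2=\mu\|y\|^2+\sum_{j<T}(y_j-y_{j+1})^2+(1-\theta)y_T^2 .$$

Then $\mu I\preceq H\preceq(4+\mu)I$, and $(4+\mu)/\mu=\kappa$. For $2\le j\le T$,

$$(\nabla f(0))_j=\theta^j(\theta+\theta^{-1}-2-\mu)=\mu(1-\theta)\theta^{j-1}>0 .$$

The matrix $H$ is tridiagonal. So if $x^0,\dots,x^k$ are supported on the first $k$ coordinates, every index $j\ge k+2$ is frozen at iteration $k$. By induction, $x^k$ is supported on the first $k$ coordinates, and $\Delta_k\ge\frac\mu2S_k$.

If $T\ge1/(1-\theta)$, each of the three terms in $\|\bar x\|_H^2$ is at most $\mu S_0$. Thus (6) holds with $c=\mu/2$. Finally, $1-\theta^2\le2\sqrt\mu\le5/\sqrt\kappa$. □

The example for $\kappa/q$ consists of blocks of variables that can move cheaply only in unison. The gradient releases a different small part of each block at each iteration, and that part is frozen again before the whole block is free. To keep the Hessian small, these parts must be nearly uncorrelated.

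**Lemma 9.** *Let $q,T\ge1$ be integers. There are a finite set $\Lambda$ and subsets $\Lambda_0,\dots,\Lambda_{T-1}$, each of size $\rho|\Lambda|$ with $0<\rho<1$, having the following properties.*

*(a) $\Lambda_j\cap\Lambda_k=\emptyset$ whenever $1\le|j-k|\le q$.*

*(b) Let $w=|\Lambda|^{-1/2}\mathbf 1$ and $z_k=|\Lambda|^{-1/2}(\rho^{-1}\mathbf 1_{\Lambda_k}-\mathbf 1)$. Then $z_k\perp w$, and $\|\sum_k\alpha_kz_k\|^2\le16q\sum_k\alpha_k^2$ for all real $\alpha_k$.*

*Proof.* Take a prime $p\ge\max\{T,4q\}$. Let $h=\lfloor p/(4q)\rfloor$, $J=\{0,\dots,h-1\}\subset\mathbb Z_p$, and $\rho=h/p\ge1/(8q)$. Call $b\in\mathbb Z_p$ good if $ib\notin J-J$ for $i=1,\dots,q$. At most $q(2h-1)\le p/2$ elements are not good. Set

$$\Lambda=\{(a,b)\in\mathbb Z_p^2\mid b\text{ is good}\},\qquad\Lambda_k=\{(a,b)\in\Lambda\mid a+kb\in J\}.$$

Then $|\Lambda|\ge p^2/2$ and $|\Lambda_k|=\rho|\Lambda|$, so $z_k\perp w$. Part (a) follows from the definition of a good element.

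For $j\ne k$, the map $(a,b)\mapsto(a+jb,a+kb)$ is a bijection of $\mathbb Z_p^2$. Hence the functions $\rho^{-1}\mathbf 1_J(a+kb)-1$ are orthogonal on $\mathbb Z_p^2$, and each has squared norm $p^2(\rho^{-1}-1)\le8qp^2$. Restricting a linear combination of them to $\Lambda$ does not increase its norm. Division by $|\Lambda|$ gives (b). □

**Proposition 10.** *Let $\kappa/q\ge2056$. For every $T$ there is a quadratic on the nonnegative orthant, satisfying A1 with $B_k=\nabla^2f$ and $M/\mu=\kappa$, for which (6) holds with $1-\theta^2=1542\,q/\kappa$.*

*Proof.* The variables form $T$ blocks, each indexed by $\Lambda$. We prescribe the iterates and gradients, and then find a quadratic that has them. For $0\le k\le T$, define block $j$ of $x^k$ and of $g^k$ by

$$x^k_{[j]}=\begin{cases}\theta^jw,&j\le k,\\0,&j>k,\end{cases}\qquad\qquad g^k_{[j]}=\begin{cases}0,&j\le k,\\-\theta^j(w+z_k),&j=k+1,\\-\theta^j(w+2z_k),&j\ge k+2.\end{cases}$$

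Let $U$ and $Y$ be the matrices whose $k$th columns, for $1\le k\le T$, are $\theta^{-k}(x^k-x^{k-1})$ and $\theta^{-k}(g^k-g^{k-1})$. The columns of $U$ are orthonormal. We have $Y=U+Z$, where block $j$ of $Z\alpha$ has the form

$$\sum_{k\le j}\theta^{j-k}\alpha_k(a_{jk}z_{k-1}-b_{jk}z_k),\qquad a_{jk},b_{jk}\in[0,2],$$

and the term $b_{jj}z_j$ is absent. By Lemma 9, $U^TZ=0$, and the squared norm of this block is at most $256q\sum_{k\le j}\theta^{2(j-k)}\alpha_k^2$. Summing over $j$, we obtain

$$U^TY=I\qquad\text{and}\qquad\|Y\|^2\le1+\frac{256q}{1-\theta^2}\le K:=\frac{257q}{1-\theta^2}.$$

Define

$$H=YY^T+K(I-UU^T),\qquad f(x)=\langle g^0,x\rangle+\tfrac12x^THx .$$

Then $HU=Y$, and so $\nabla f(x^k)=g^k$ for every $k$. Clearly $H\preceq2KI$. If $x=U\alpha+y$ with $U^Ty=0$, then $x^THx=\|\alpha+Y^Ty\|^2+K\|y\|^2$, and

$$\|x\|^2=\|\alpha\|^2+\|y\|^2\le2\|\alpha+Y^Ty\|^2+(2K+1)\|y\|^2\le3x^THx .$$

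Thus A1 holds with $\mu=1/3$ and $M=2K$, and $M/\mu=6K=\kappa$.

We check by induction that the algorithm generates these points from $x^0=0$. The vector $w+z_k$ is positive on $\Lambda_k$ and zero elsewhere. The vector $w+2z_k$ is positive on $\Lambda_k$ and negative elsewhere. So the indices that fail the test at iteration $k$ are those in blocks $1,\dots,k+1$, together with the copy of $\Lambda_k$ in each later block. Here we use the fact that, as in [14], a variable with zero partial derivative is not binding.

It follows that $W_k$ consists of blocks $1,\dots,k+1$ and the copies of $\Lambda_j$, $\max\{0,k-q+1\}\le j\le k$, in the later blocks. The point $x^{k+1}$ is therefore feasible in Step 2. Its gradient vanishes on blocks $1,\dots,k+1$. On the later blocks $x^{k+1}$ is zero, and $g^{k+1}$ is negative only on the copies of $\Lambda_{k+1}$. By Lemma 9(a), these copies do not meet $W_k$. Hence $x^{k+1}$ solves the subproblem.

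The last iterate has zero gradient, so it is $\bar x$. Since $U^THU=I$, we get $\Delta_k=S_k/2$. □

The same points solve the subproblems if $W_k$ is replaced by any subset that contains the currently non-binding indices. So no adaptive or randomized rule for freezing variables sooner can improve on this example.

In the third example, a small error in the free variables reverses the sign of the gradient on the frozen ones.

**Proposition 11.** *Let $\eta^2\kappa\ge576$, and use Test G with any $q$. For every $T$ there are a quadratic $f$ and matrices $B_k$, satisfying A1 and A2 with $M/\mu=\kappa$, for which (6) holds with $1-\theta^2=432/(\eta^2\kappa)$. In addition, $D_k=Q_k$ for all $k$, and $B_ks^j=g^{j+1}-g^j$ for all $j<k$.*

*Proof.* Let $K=\kappa/12\ge48$. There are $T$ blocks $(t_j,a_j)$, with $t_j\ge0$ and $a_j$ unconstrained, and

$$f=\tfrac12\sum_{j=1}^T\big[(t_j-\theta^j)^2+K(a_j-t_j)^2\big].$$

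Each $2\times2$ block of the Hessian $H$ has determinant $K$ and trace $1+2K$. Hence $\frac13I\preceq H\preceq3KI$. The intended iterates, $0\le k\le T$, and their gradients are as follows.

| Block | $x^k_{[j]}$ | $g^k_{[j]}$ |
|---|---|---|
| $j\le k$ | $(\theta^j,\theta^j)$ | $(0,0)$ |
| $j=k+1$ | $(0,0)$ | $(-\theta^j,0)$ |
| $j\ge k+2$ | $(0,-2\theta^j/K)$ | $(\theta^j,-2\theta^j)$ |

The step $s^k$ equals $(\theta^{k+1},\theta^{k+1})$ in block $k+1$ and $(0,2\theta^{k+2}/K)$ in block $k+2$, if that block exists. It vanishes elsewhere. Block $k+1$ of $Hs^k$ is $(\theta^{k+1},0)$. It follows that the steps are mutually $H$-conjugate and that $\|s^k\|_H^2\ge\theta^{2k+2}$.

Fix $k<T$ and write $s=s^k$. Let $e$ equal $(2\theta^j,-2\theta^j)$ in the blocks $j\ge k+3$ and vanish elsewhere. Then

$$\|e\|_{H^{-1}}^2=\frac4K\sum_{j\ge k+3}\theta^{2j}\le\frac{4\|s\|_H^2}{K(1-\theta^2)}=\frac{\eta^2}9\|s\|_H^2 .$$

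Define

$$B_k=H-\frac{e\,s^TH+Hs\,e^T}{\|s\|_H^2},$$

and take $B_k=H$ for $k\ge T$. Since $e^Ts=0$, the vectors $H^{-1/2}e$ and $H^{1/2}s$ are orthogonal. Therefore

$$\|H^{-1/2}(B_k-H)H^{-1/2}\|=\|e\|_{H^{-1}}/\|s\|_H\le\eta/3 .$$

Thus $(1-\eta/3)H\preceq B_k\preceq(1+\eta/3)H$. Since $(1-\eta/3)^{-1}\le1+\eta/2$, assumption A2 holds. Assumption A1 holds with $\mu=1/3$ and $M=4K$, so that $M/\mu=\kappa$.

Suppose that the first $k$ iterations are as listed. For every $q$, the set $W_k$ consists of all the $a_j$ and of $t_1,\dots,t_{k+1}$, so $x^{k+1}$ is feasible in Step 2. Since $B_ks=Hs-e$, we have $\nabla\phi_k(x^{k+1})=g^{k+1}-e$. This vector is zero in the blocks $j\le k+1$ and equals $(-\theta^j,0)$ in all later blocks. It vanishes on $W_k$, and so $x^{k+1}$ solves the subproblem.

Next, $s^TB_ks=s^THs$ gives $D_k=Q_k$. For $j<k$ we have $e^Ts^j=0$ and $s^THs^j=0$, and so $B_ks^j=Hs^j=g^{j+1}-g^j$. Finally,

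$$\tfrac12S_k\le\Delta_k\le\left(\tfrac12+\tfrac2K\right)S_k,$$

which gives (6). □

In this example the predicted gradient has the correct sign on every frozen variable, and Test P releases all of them after one step. The matrices $B_k$ vary with $k$, and we do not claim that a BFGS update generates them.

We can now state the main result.

**Theorem 12.** *Let $\kappa\ge17$, $0\le\eta\le1-1/\kappa$, $q\in\{1,2,\dots,\infty\}$, and $0<\epsilon\le1/16$. Consider the number of iterations that the freezing algorithm needs to reach $\Delta_k\le\epsilon\Delta_0$. Its maximum over all dimensions, problems, starting points, and models that satisfy A1 and A2 with $M/\mu\le\kappa$ is*

$$\Theta\left(\Big(\sqrt\kappa+\frac\kappa q+\eta^2\kappa\Big)\ln\frac1\epsilon\right)\quad\text{for Test G},$$

$$\Theta\left(\Big(\sqrt\kappa+\frac\kappa q+\frac1{1-\eta}\Big)\ln\frac1\epsilon\right)\quad\text{for Test P}.$$

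*The implied constants are absolute, and the lower bounds hold for quadratic objectives.*

*Proof.* The upper bounds are Theorem 4.

An exact model of a quadratic satisfies A2 for every $\eta$ and makes the two tests coincide. So (7) and Propositions 8 and 10 give the terms $\sqrt\kappa$ and $\kappa/q$ for both tests. Proposition 11 gives the term $\eta^2\kappa$ for Test G.

For the term $\chi$, suppose that $\chi\ge2$. Take $f(x)=x^2/2$ on $\mathbb R$, $x^0=1$, and $B_k=\chi\le\kappa$. Then $\Delta_k=\eta^{2k}\Delta_0$, and (7) applies with $\theta=\eta$ and $1-\theta^2\le2/\chi$.

The cases not covered are $\kappa/q<2056$, $\eta^2\kappa<576$, and $\chi<2$. In each of them, the term in question is at most a constant multiple of $\sqrt\kappa$. Since the largest of three terms is at least a third of their sum, the theorem follows. □

The lower bound for ASTRAL itself requires none of the parameter restrictions in Corollary 5.

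**Corollary 13.** *Let $\kappa\ge17$ and $0<\epsilon\le1/16$, and fix any admissible parameters for ASTRAL. There is a strictly convex quadratic on the nonnegative orthant, with condition number at most $\kappa$, on which ASTRAL with $x^0=0$ and $B_k=\nabla^2f$ needs $\Omega(\kappa\ln(1/\epsilon))$ iterations to reach $\Delta_k\le\epsilon\Delta_0$.*

*Proof.* Use Proposition 10 with $q=1$ if $\kappa\ge2056$, and Proposition 8 otherwise. Replacing $f(x)$ by $bf(x/a)$, with $a,b>0$, multiplies the iterates by $a$ and the gradients by $b/a$. It does not change $\kappa$ or the ratios $\Delta_k/\Delta_0$.

Choose $a$ so small that all of the finitely many steps under consideration lie inside the initial trust region. Each non-optimal iterate has a negative partial derivative in a variable with no upper bound. So, for large $b$, the gradient projection step at each of these iterates has $\ell_\infty$ norm greater than $\tau_0$, and no re-start occurs. Every reduction ratio equals one, so every step is accepted and the radius is unchanged. Hence ASTRAL generates the iterates of the example. □
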